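\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{algorithm,algorithmic,float}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\ps}{\pi^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hz}{\hat z}
\newcommand{\hp}{\hat\pi}
\newcommand{\Rm}{R_{\max}}
\newcommand{\bs}{\bar\sigma}

\title{Tight Last-Iterate Error Floors for Multi-Objective Safe LLM Alignment\\ with Inexact Policy Updates}
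\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal--dual methods for safe Reinforcement Learning from Human Feedback (RLHF) update the policy inexactly, so their last iterate reaches only a neighborhood of the optimal policy.
For the optimistic primal--dual (OPD) method, Li, Ju and Shroff (2026) state a bound on its KL radius that scales as $\sqrt{\epsilon/p_{\min}}$, where $\epsilon$ is the error per update and $p_{\min}$ is the smallest response probability.
We determine the worst-case radius under bounded logit errors, up to universal constants.
It is $\Theta(\sigma^2\min\{m,\log(\Lambda/\sigma)\})$, where $\sigma\propto\epsilon$ is the accumulated logit error, $m$ is the number of constraints, and $\Lambda$ is the Slater bound on the multipliers.
The time-averaged error is only $O(\sigma^2)$, so the last iterate can pay for the same error a number of times proportional to $m$.
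The upper bound needs no conditioning of the rewards.
The lower bound covers general primal oracles, linear forms of optimism, and all bounded, nonsummable dual step-size schedules.
Finally, we give a nonlinear dual update that removes the extra factor without knowing $\epsilon$.
\end{abstract}

\section{Introduction}

Safe alignment of large language models (LLMs) is commonly posed as constrained RLHF. One maximizes a KL-regularized helpfulness reward subject to lower bounds on several expected safety rewards \citep{dai,huang,zhang}. Lagrangian methods alternate between updates of the policy and of the multipliers. A useful guarantee for them must respect two facts: the deployed model is the last iterate, and no policy update is carried out exactly.

\citet{li} address both. They place existing methods in a universal framework, propose OPD, and state that its last iterate converges geometrically to a neighborhood of the optimum. For small errors $\epsilon$, their radius scales as $\sqrt{\epsilon/p_{\min}}$. We call the limiting KL radius the \emph{error floor}. It measures what further training cannot be relied on to remove.

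The size of this floor has remained unclear. The factor $1/p_{\min}$ is exponential in the response length, whereas a single logit error of size $\epsilon$ costs only $O(\epsilon^2)$ in KL divergence. Moreover, the stated bound is obtained by summing errors against a geometric contraction, and that contraction does not hold (Proposition~\ref{prop:exact}). The multipliers can remember an error for an arbitrarily long time. We therefore ask:
\textit{How large is the neighborhood that the last iterate really reaches, and can a better primal oracle, step-size schedule or form of optimism make it smaller?}

Our contributions have three parts. Let $m$ be the number of constraints, $\Lambda$ the Slater bound on the multipliers, and $\sigma$ the error per update divided by the normalized primal step size.
First, at the step sizes of \citet{li}, we prove that the floor of OPD is
\[
O\bigl(\sigma^2\min\{m,\log(\Lambda/\sigma)\}\bigr).
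\]
This is quadratic in the error and involves no condition number of the rewards.
Second, we prove a matching lower bound. It extends to a framework that contains OPD, plain primal--dual and multi-shot methods, even when they start at the saddle point. Since the time-averaged error of OPD is $O(\sigma^2)$, the factor $\min\{m,\log(\Lambda/\sigma)\}$ is the price of deploying the last iterate.
Third, we show that this price can be avoided outside the framework. A guarded dual update, with one policy step per iteration, has floor at most $3\sigma^2$.
To our knowledge, these are the first matching bounds on the last-iterate floor in constrained RLHF. The closest technique is that of \citet{beretta} for the subgradient method; Appendix~\ref{app:related} explains what we take from it.

\section{Preliminaries on Inexact Constrained RLHF}

\subsection{Constrained RLHF Problem}
Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses, $\mathcal D$ a prompt distribution, and $\piref$ a reference policy with full support. For a policy $\pi$ and a function $z$ on $\mathcal X\times\mathcal Y$, write $\ip{\pi}{z}=\E_{x\sim\mathcal D}\sum_y\pi(y|x)z(x,y)$. All KL divergences are averaged over $x\sim\mathcal D$. Let $r$ be the weighted sum of the soft objectives, let $R_1,\dots,R_m$ be the constrained rewards with thresholds absorbed, and let $\beta>0$. The problem is
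\[
\max_\pi\ J(\pi):=\ip{\pi}{r}-\beta\,\KL(\pi\|\piref)
\qquad\text{s.t.}\qquad V(\pi):=\bigl(\ip{\pi}{R_j}\bigr)_{j=1}^m\ge0 .
\]

\subsection{Lagrangian Method in Logit Space}
The Lagrangian is $\mathcal L(\pi,\lambda)=J(\pi)+\lambda^\top V(\pi)$ for $\lambda\ge0$. Logits $z$ define the policy $\pi[z](y|x)\propto\piref(y|x)e^{z(x,y)}$. The maximizer of $\mathcal L(\cdot,\lambda)$ is
\[
\pi^\lambda:=\pi[z^\lambda],\qquad z^\lambda:=\frac1\beta\Bigl(r+\sum_j\lambda_jR_j\Bigr).
\]
Adding a function of $x$ to $z$ does not change $\pi[z]$, so we measure logits in the seminorm
\[
\|z\|:=\tfrac12\Bigl(\E_{x\sim\mathcal D}\bigl[\bigl(\max_yz(x,y)-\min_yz(x,y)\bigr)^2\bigr]\Bigr)^{1/2}\le\max_{x,y}|z(x,y)| .
\]

\subsection{An inexact universal framework}
Algorithm~\ref{alg:frame} adds prediction steps and primal errors $\zeta_t,\hat\zeta_t$ to the universal framework of \citet{li}. We write $\pi_t=\pi[z_t]$ and $\hp_t=\pi[\hz_t]$. As in their analysis, $V(\pi_t)$ is evaluated exactly.

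\begin{algorithm}[H]
\caption{Inexact Lagrangian Alignment}\label{alg:frame}
\begin{algorithmic}[1]
\REQUIRE $z_{-1}=\hz_0=0$ and $\lambda_{-1}=\hl_0\ge0$.
\FOR{$t=0,1,2,\dots$}
\STATE Dual prediction: $\lambda_t=\bigl[\hl_t-\gamma\sum_{s=-1}^{t-1}c_{t,s}V(\pi_s)\bigr]_+$.
\STATE Primal update: $\hz_{t+1}=\mathcal P_t(\hz_t,\lambda_t)+\hat\zeta_t$.
\STATE Policy to evaluate: either $z_t=\hz_{t+1}$ or $z_t=\mathcal P_t(\hz_t,\lambda_{t-1})+\zeta_t$.
\STATE Dual update: $\hl_{t+1}=[\hl_t-\gamma_tV(\pi_t)]_+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The oracles $\mathcal P_t$, the steps $\gamma_t$ and the scalars $c_{t,s}$ may depend on the whole history. For $\alpha\in(0,2]$, $\gamma>0$ and $\Gamma\ge1$, we call the algorithm an \emph{$(\alpha,\gamma,\Gamma)$-method} if in every run
\begin{equation}\label{eq:class}
\|\mathcal P_t(z,\lambda)-z\|\le\alpha\|z^\lambda-z\|,\qquad 0\le\gamma_t\le\gamma,\qquad\sum_t\gamma_t=\infty,\qquad\sum_s|c_{t,s}|\le\Gamma .
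\end{equation}
Every oracle that does not move away from $z^\lambda$ satisfies the first condition with $\alpha=2$. The class includes the following methods.
\begin{itemize}
\item \emph{OPD.} The KL-proximal step with weight $\eta_\theta$, which is a tabular natural policy gradient (NPG) step, is
\begin{equation}\label{eq:npg}
\mathcal P(z,\lambda)=(1-\alpha)z+\alpha z^\lambda,\qquad\alpha=\beta/(\eta_\theta+\beta).
\end{equation}
OPD uses this oracle, $\gamma_t=\gamma$, $\lambda_t=[\hl_t-\gamma V(\pi_{t-1})]_+$, and the second option in line 4. In \citet{li}, $\gamma=1/(2\eta_\lambda)$ in distribution space and $\gamma=1/\eta_\lambda$ in parameter space.
\item \emph{Plain and multi-shot primal--dual methods.} These take $c_{t,s}=0$ and $z_t=\hz_{t+1}$. The oracle makes any number of steps \eqref{eq:npg}, or returns $z^\lambda$ \citep{zhang}.
\item \emph{Linear dual corrections.} Other coefficients $c_{t,s}$ give higher-order optimism and linear proportional and derivative terms of the kind used by \citet{stooke}.
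\end{itemize}

\section{The Last-Iterate Error Floor}

For a fixed multiplier, the step \eqref{eq:npg} forgets old errors at rate $\alpha$. Errors of size $\epsilon$ then accumulate to at most $\epsilon/\alpha$, which suggests a floor of order $(\epsilon/\alpha)^2$. The following informal example shows what this reasoning misses.

\paragraph{Example: One Error Displaces Many Tokens}
Let a response be a string of binary tokens. Token $j$ is watched by its own pair of constraints, with sensitivity proportional to $10^{-j}$. If the errors push the logit of token $j$ down, the multipliers learn to push it up. When the errors move to another token, this correction stays behind, and it decays at a rate proportional to $100^{-j}$. Errors that visit the tokens from slowest to fastest therefore leave almost all of them displaced at the same moment.

\subsection{Upper Bound for OPD}

We use three assumptions. The first two are those of \citet{li}, with a name given to the usual bound on the multipliers. They ensure that a saddle point $(\ps,\ls)$ exists. The third allows biased and history-dependent errors.

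\begin{assumption}[Slater's condition]\label{as:slater}
Some policy $\bar\pi$ has $V_j(\bar\pi)\ge\xi>0$ for all $j$, and $\Lambda\ge(J(\ps)-J(\bar\pi)+\beta)/\xi$.
\end{assumption}
\begin{assumption}[Bounded rewards]\label{as:bdd}
$|r|\le\Rm$ and $|R_j|\le\Rm$ for all $j$.
\end{assumption}
\begin{assumption}[Bounded logit errors]\label{as:err}
$\|\zeta_t\|\le\epsilon$ and $\|\hat\zeta_t\|\le\epsilon$ for all $t$.
\end{assumption}

Our bounds depend on the accumulated error and on the ratio of the primal step $\alpha/\beta$ to the dual step:
\[
\sigma:=\frac\epsilon\alpha,\qquad\kappa:=\frac{\alpha}{\beta\gamma}.
\]
Throughout, $C$ denotes a positive universal constant that may change between occurrences.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:slater}--\ref{as:err} hold, and run OPD with
\begin{equation}\label{eq:steps}
\alpha\le\tfrac12,\qquad 9\alpha\gamma m\Rm^2\le\beta .
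\end{equation}
Put $\Phi=\KL(\ps\|\piref)+\kappa(\|\hl_0\|_2^2+\|\ls\|_2^2)$ and $\sigma_T=\sigma+(1-\alpha)^{\lfloor T/2\rfloor}\Rm/\beta$. For all $T\ge1/\alpha$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\KL(\ps\|\hp_t)&\le\frac{\Phi}{\alpha T}+9\sigma^2,\label{eq:avg}\\
\KL(\ps\|\hp_T)&\le\frac{C\Phi}{\alpha T}+C\sigma_T^2\min\{m,\log(2+\alpha T)\}.\label{eq:last}
\end{align}
If $0<\sigma\le1$, then also
\begin{equation}\label{eq:floor}
\limsup_{T\to\infty}\KL(\ps\|\hp_T)\le C\sigma^2\min\Bigl\{m,\ \log\Bigl(2+\frac{\sqrt\kappa\,\Lambda}{\sigma}\Bigr)\Bigr\}.
\end{equation}
\end{theorem}

The constraints may be linearly dependent, and $\ls$ need not be unique. If $\piref\ge p_{\min}$, one can take $\Lambda=(2\Rm+\beta+\beta\log(1/p_{\min}))/\xi$. Thus $p_{\min}$ enters the floor at most through $\log\log(1/p_{\min})$.

\begin{remark}[Relation to parameter errors]
Assumption~\ref{as:err} measures the deviation from the exact distributional update, so it includes parameterization bias. For tabular policies, and for log-linear policies with linear rewards, an exact unprojected NPG step equals \eqref{eq:npg}. With features in $[-1,1]$, an $\ell_1$ parameter error of size $\epsilon$ then satisfies Assumption~\ref{as:err}. \citet{li} bound this parameter error in expectation, whereas we bound it along the run. For random errors, \eqref{eq:avg} and \eqref{eq:last} hold on the event that the errors before time $T$ are at most $\epsilon$.
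\end{remark}

\subsection{Lower Bound for the Universal Framework}

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\beta\le\Rm$, $\Lambda\ge8$ and $0<\sigma\le1$, and put
\[
X=\frac\Lambda\sigma\min\Bigl\{\frac{\Rm}{\beta},\sqrt{\frac{\kappa}{2\Gamma}}\Bigr\}.
\]
There is a single-prompt instance with $\ps=\piref$, satisfying Assumptions~\ref{as:slater} and~\ref{as:bdd}, with the following property. For every $(\alpha,\gamma,\Gamma)$-method started at $\hl_0=\ls$, some errors satisfying Assumption~\ref{as:err} give
\[
\KL(\ps\|\hp_T)\ge\frac{\sigma^2}{C}\min\{m,\log(2+X)\}\qquad\text{for infinitely many }T .
\]
\end{theorem}

In particular, every fixed method in the class has a floor of order at least $\epsilon^2\min\{m,\log(1/\epsilon)\}$ for small $\epsilon$. Taking more inner steps, adding optimism or decaying the dual step does not change this. Nor is the effect caused by a thin feasible set: for $\Lambda=8$, the Slater margin of the instance is at least $\Rm/2$. Setting $\Gamma=1$ and comparing with \eqref{eq:floor} gives our main conclusion.

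\begin{corollary}\label{cor:tight}
Let $\beta\le\Rm$, $\Lambda\ge8$ and $0<\sigma\le1$. For OPD with step sizes satisfying \eqref{eq:steps} and $\kappa\le2\Rm^2/\beta^2$,
\[
\sup\ \limsup_{T\to\infty}\KL(\ps\|\hp_T)=\Theta\Bigl(\sigma^2\min\Bigl\{m,\ \log\Bigl(2+\frac{\sqrt\kappa\,\Lambda}{\sigma}\Bigr)\Bigr\}\Bigr),
\]
with universal constants. The supremum is over all instances, initial multipliers and errors allowed by Assumptions~\ref{as:slater}--\ref{as:err}. The choice $\eta_\theta=\eta_\lambda=3\sqrt m\Rm$ of \citet{li} satisfies \eqref{eq:steps} and has $\kappa\in[3/4,2]$. Its floor is $\Theta(\sigma^2\min\{m,\log(\Lambda/\sigma)\})$.
\end{corollary}

For OPD, the hard runs stay in a log-linear class with features $\pm1$, and their errors have $\ell_1$ norm at most $\epsilon$ in parameter space. The lower bound therefore also applies in the error model of \citet{li}.

\begin{remark}[Ratio of the step sizes]
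If the errors come from the gradient estimate, then $\epsilon$ is proportional to $\alpha$ and $\sigma$ does not depend on the step sizes. For large $m$, Corollary~\ref{cor:tight} then says that the floor is $O(\sigma^2)$ exactly when $\kappa=O(\sigma^2/\Lambda^2)$. The multipliers must move much \emph{faster} than the policy, by a ratio that depends on the error level.
\end{remark}

The same construction explains why \eqref{eq:last} has a $1/T$ term in place of a geometric one.

\begin{proposition}\label{prop:exact}
Fix $m=2$, $\beta$, $\Rm$ and the step sizes of OPD. For every large $T$, there is an instance with four responses, uniform $\ps=\piref$, $\xi=\Rm/2$ and $\ls=(1,1)$, on which exact OPD started at $\hl_0=(3/2,1/2)$ has $\KL(\ps\|\hp_T)\ge\kappa/(132\,\alpha T)$.
\end{proposition}

On these instances, the rate $\rho$ in Theorem~3.4 of \citet{li} is fixed and their constant $\Phi_1$ is bounded. That theorem and their Corollary~3.10 therefore do not hold as stated. Both rely on their Lemma~B.4, which fails for $\mathbf b=0$, $\mathbf c=-\mathbf a\ne0$ and $\delta=\theta=3/4$. We use none of these three statements.

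\subsection{Removing the Extra Factor with a Guarded Dual Update}

In the example, each error is small, but the multipliers drift far from a region that was already known to be good. Algorithm~\ref{alg:guard} detects this drift. It keeps an averaged multiplier $\bar\lambda_n$ as an anchor, and a scalar $\vartheta_t$ sets how far from the anchor it plays. The scalar shrinks whenever the observed gradient favors the anchor. Let $\mathcal B=\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$.

\begin{algorithm}[H]
\caption{Guarded Primal--Dual}\label{alg:guard}
\begin{algorithmic}[1]
\REQUIRE $\alpha\in(0,1]$, $\hz_0=0$, $u_0=\bar\lambda_1\in\mathcal B$, $\vartheta_0=1$.
\FOR{epochs $n=1,2,\dots$}
\FOR{each of the next $n^3$ iterations $t$}
\STATE $\lambda_t=\bar\lambda_n+\vartheta_t(u_t-\bar\lambda_n)$.
\STATE Primal update: $\hz_{t+1}=(1-\alpha)\hz_t+\alpha z^{\lambda_t}+\hat\zeta_t$. Set $g_t=V(\hp_{t+1})/\beta$.
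\STATE Dual update: $u_{t+1}=\mathrm{Proj}_{\mathcal B}(u_t-n^{-2}g_t)$.
\STATE Guard update: $\vartheta_{t+1}=\mathrm{Proj}_{[0,1]}\bigl(\vartheta_t-n^{-1}g_t^\top(u_t-\bar\lambda_n)\bigr)$.
\ENDFOR
\STATE Let $\bar\lambda_{n+1}$ be the mean of $\lambda_t$ over the epoch. Reset $u$ to the last $\lambda_t$ and $\vartheta$ to $1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:guard}
Under Assumptions~\ref{as:slater}--\ref{as:err}, Algorithm~\ref{alg:guard} satisfies $\limsup_{T\to\infty}\KL(\ps\|\hp_T)\le3\sigma^2$.
\end{theorem}

The limit runs over all iterates, including those in the middle of an epoch, and the algorithm does not know $\epsilon$. For $\sigma\le1$, no dual rule with this primal step has a floor of smaller order, because the first case in the proof of Theorem~\ref{thm:lower} does not involve the multipliers. The theorem is asymptotic, and we do not claim that the method approaches its floor as quickly as OPD.

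\section{Conclusion}
Under bounded errors in the policy updates, the last iterate of OPD has a worst-case KL floor of order $\sigma^2\min\{m,\log(\Lambda/\sigma)\}$. The factor beyond $\sigma^2$ arises because the multipliers store errors at many time scales. It is shared by the usual Lagrangian methods, and a guard on the multipliers removes it. These are worst-case statements about KL divergence. Our lower bound uses deliberately ordered errors and does not assert large constraint violations, and we have not measured the effect in LLM training. It remains open whether one method can combine the floor $O(\sigma^2)$ with an $O(1/T)$ transient without knowing $\epsilon$.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Constrained Alignment and Constrained MDPs}
\citet{huang} solve the dual problem before training, so errors of the trained policy never feed back into the multipliers. Our lower bound concerns iterative methods, in which they do. \citet{zhang} bound the effect of parameterization on Lagrangian maximizers at near-optimal multipliers. For constrained MDPs, \citet{ding} prove linear last-iterate convergence of an optimistic method, with problem-dependent constants. \citet{lu} handle inexact inner solvers by averaging or regularizing the multiplier and then recovering a policy from it. We study the running iterate with no dual regularization, and we give matching lower bounds.

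\paragraph{Last Iterates and Inexact Oracles}
An approximate Lagrangian maximizer yields an approximate dual subgradient, and averaged gradient iterates do not accumulate such errors \citep{devolder}. Comparing the last iterate with earlier ones costs a logarithm of the horizon \citep{shamir}, also with approximate subgradients \citep{lin}, and this cost is real for nonsmooth objectives \citep{harvey}. \citet{beretta} find the sharp dependence on $\min\{d,\log T\}$ for the exact subgradient method in $\mathbb R^d$. Lemma~\ref{lem:levels} adapts their idea of turning last visits to level sets into pairwise obtuse vectors. Their lower bound, like ours, has phases of geometrically decreasing length.

The settings differ in two ways. For the subgradient method, the excess is proportional to the step size, and a horizon-dependent schedule removes it \citep{zamani}. Here the dual function is smooth and the excess survives vanishing dual steps. Also, the policy in OPD lags behind the multiplier, so $V(\pi_t)$ need not be a good approximate subgradient at $\hl_t$. We replace the objective by an energy that includes this lag, and work with vectors that are only nearly obtuse. The mechanism of our lower bound is related to the failure of maximal regularity in the supremum norm \citep{baillon}.

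\paragraph{Other Tools}
Lemma~\ref{lem:step} is an inexact form of the standard inequality for optimistic mirror descent \citep{wei}, which \citet{li} also derive. Writing regularized NPG iterates through moving averages follows \citet{cen}. The view of Bregman primal--dual steps as momentum appears in \citet{lan}. Learning a scalar distance from a reference point, as Algorithm~\ref{alg:guard} does, is used for step-size tuning by \citet{cutkosky}.

\section{Useful Lemmas}

Define $A(z)=\E_x\log\sum_y\piref(y|x)e^{z(x,y)}$ and $\|p-p'\|_*=(\E_x\|p(\cdot|x)-p'(\cdot|x)\|_1^2)^{1/2}$.

\begin{lemma}\label{lem:gibbs}
For all policies $p,p'$ and logits $z,z'$,
\begin{gather}
\ip pz-\KL(p\|\piref)=A(z)-\KL(p\|\pi[z]),\label{eq:g1}\\
A(z')=A(z)+\ip{\pi[z]}{z'-z}+\KL(\pi[z]\|\pi[z']),\label{eq:g2}\\
|\ip{p-p'}z|\le\|p-p'\|_*\|z\|,\qquad\|p-p'\|_*^2\le2\KL(p\|p'),\qquad2\KL(\pi[z]\|\pi[z'])\le\|z-z'\|^2.\label{eq:g3}
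\end{gather}
\end{lemma}
\begin{proof}
Expanding $\log\pi[z]$ gives \eqref{eq:g1}. Applying it with $p=\pi[z]$ to both $z$ and $z'$ gives \eqref{eq:g2}. The first bound in \eqref{eq:g3} follows from H\"older's inequality after centering $z(x,\cdot)$, and then Cauchy--Schwarz over $x$. The second is Pinsker's inequality. By \eqref{eq:g2}, the divergence in the third is the average log-moment generating function of the centered variable $z'-z$ under $\pi[z]$, so Hoeffding's lemma applies.
\end{proof}

By \eqref{eq:g1}, $\max_\pi\mathcal L(\pi,\lambda)=\beta A(z^\lambda)$, and strong duality gives $\beta A(z^{\ls})=J(\ps)$. We work with the normalized dual gap
\[
f(\lambda):=A(z^\lambda)-A(z^{\ls}),
\]
which is convex, Lipschitz and nonnegative on $\lambda\ge0$.

\begin{lemma}\label{lem:gap}
For all $\lambda\ge0$ and all logits $e$,
\begin{gather}
A(z^\lambda+e)-\ip{\ps}{e}-A(z^{\ls})=\KL(\ps\|\pi[z^\lambda+e])+\lambda^\top V(\ps)/\beta,\label{eq:f1}\\
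\|\pi^\lambda-\ps\|_*\le\sqrt{2f(\lambda)},\qquad\KL(\ps\|\pi[z^\lambda+e])\le\bigl(\sqrt{f(\lambda)}+\|e\|/\sqrt2\bigr)^2,\label{eq:f2}\\
\|\lambda\|_1\le\Lambda(1+f(\lambda)).\label{eq:f3}
\end{gather}
\end{lemma}
\begin{proof}
Equation \eqref{eq:f1} is \eqref{eq:g1} with $p=\ps$. Since $V(\ps)\ge0$, the case $e=0$ gives $\KL(\ps\|\pi^\lambda)\le f(\lambda)$, and hence the first bound in \eqref{eq:f2}. By \eqref{eq:g2} and \eqref{eq:g3}, the left side of \eqref{eq:f1} is at most $f(\lambda)+\ip{\pi^\lambda-\ps}{e}+\|e\|^2/2$, which gives the second. Finally, $J(\ps)+\beta f(\lambda)\ge\mathcal L(\bar\pi,\lambda)\ge J(\bar\pi)+\xi\|\lambda\|_1$ gives \eqref{eq:f3}.
\end{proof}

The next lemma is a degree-two case of the polynomial method of \citet{delsarte}.

\begin{lemma}[Nearly obtuse vectors]\label{lem:obtuse}
If $N$ unit vectors in $\mathbb R^m$ have pairwise inner products at most $1/(2m)$, then $N\le4m$.
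\end{lemma}
\begin{proof}
Let $G$ be their Gram matrix. The number $(G_{ij}+1)(G_{ij}-\frac1{2m})$ is at most $0$ for $i\ne j$ and at most $2$ for $i=j$. Since $G$ is positive semidefinite with trace $N$ and rank at most $m$, we have $\sum G_{ij}\ge0$ and $\sum G_{ij}^2\ge N^2/m$. Summing over $i,j$ gives $N^2/m-N^2/(2m)\le2N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

For multipliers, we use the inner product $(u,v)=\kappa u^\top v$ and its norm $|v|=\sqrt\kappa\|v\|_2$. By Assumption~\ref{as:bdd} and \eqref{eq:steps},
\begin{equation}\label{eq:couple}
\alpha\|z^\lambda-z^{\lambda'}\|\le\frac\alpha\beta\sqrt m\Rm\|\lambda-\lambda'\|_2\le\tfrac13|\lambda-\lambda'| .
\end{equation}

\subsection{One-step inequality}
Define
\begin{gather*}
a_t=|\lambda_t-\hl_t|,\qquad b_t=|\hl_{t+1}-\lambda_t|,\qquad p_t=\|\pi_t-\hp_t\|_*,\qquad q_t=\|\hz_{t+1}-z_t\|,\\
M_t=\tfrac12q_{t-1}^2+\tfrac14b_{t-1}^2,\qquad N_t=\tfrac89M_t-M_{t+1}-\tfrac1{36}(p_t^2+b_t^2)+8\alpha\sigma^2,\\
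Q_t(\nu)=A(\hz_{t+1})-(1-\alpha)A(\hz_t)-\alpha A(z^\nu)-\ip{\pi_t}{\hat\zeta_t}.
\end{gather*}
The initialization gives $M_0=0$.

\begin{lemma}\label{lem:step}
For all $t\ge0$ and all multipliers $\nu\ge0$,
\begin{equation}\label{eq:step}
Q_t(\nu)+\alpha\KL(\pi_t\|\pi^\nu)+\tfrac12|\hl_{t+1}-\nu|^2-\tfrac12|\hl_t-\nu|^2\le N_t .
\end{equation}
\end{lemma}
\begin{proof}
Write $V_t=V(\pi_t)$ and note that $\kappa\gamma=\alpha/\beta$. The optimality conditions of the two dual projections give
\begin{align*}
\tfrac\alpha\beta V_t^\top(\hl_{t+1}-\nu)&\le\tfrac12\bigl(|\hl_t-\nu|^2-|\hl_{t+1}-\nu|^2-|\hl_{t+1}-\hl_t|^2\bigr),\\
\tfrac\alpha\beta V_{t-1}^\top(\lambda_t-\hl_{t+1})&\le\tfrac12\bigl(|\hl_{t+1}-\hl_t|^2-b_t^2-a_t^2\bigr).
\end{align*}
By \eqref{eq:g3} and \eqref{eq:couple},
\[
\tfrac\alpha\beta(V_t-V_{t-1})^\top(\lambda_t-\hl_{t+1})=\alpha\ip{\pi_t-\pi_{t-1}}{z^{\lambda_t}-z^{\hl_{t+1}}}\le\tfrac13b_t(p_t+q_{t-1}).
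\]
The three left sides add up to $\frac\alpha\beta V_t^\top(\lambda_t-\nu)$. By the primal update and \eqref{eq:g1}, this equals
\[
\ip{\pi_t}{\hz_{t+1}-(1-\alpha)\hz_t-\alpha z^\nu-\hat\zeta_t}
=Q_t(\nu)-\KL(\pi_t\|\hp_{t+1})+(1-\alpha)\KL(\pi_t\|\hp_t)+\alpha\KL(\pi_t\|\pi^\nu).
\]
We have $\KL(\pi_t\|\hp_{t+1})\le q_t^2/2$ and $(1-\alpha)\KL(\pi_t\|\hp_t)\ge p_t^2/4$. So the left side of \eqref{eq:step} is at most
\begin{equation}\label{eq:mid}
\tfrac12q_t^2-\tfrac14p_t^2-\tfrac12a_t^2-\tfrac12b_t^2+\tfrac13b_t(p_t+q_{t-1})
\le\tfrac12q_t^2+\tfrac13q_{t-1}^2-\tfrac1{36}p_t^2-\tfrac12a_t^2-\tfrac7{24}b_t^2 ,
\end{equation}
where we used $\frac13b_tp_t\le\frac29p_t^2+\frac18b_t^2$ and $\frac13b_tq_{t-1}\le\frac13q_{t-1}^2+\frac1{12}b_t^2$.

Next, $\hz_{t+1}-z_t=\alpha(z^{\lambda_t}-z^{\lambda_{t-1}})+\hat\zeta_t-\zeta_t$, so $q_t\le\frac13a_t+\frac13b_{t-1}+2\epsilon$. Cauchy--Schwarz with weights $\frac14,\frac12,\frac14$ gives $q_t^2\le\frac49a_t^2+\frac29b_{t-1}^2+16\epsilon^2$. Write $\frac12q_t^2=q_t^2-\frac12q_t^2$ in \eqref{eq:mid}, apply this bound to the first term, and use $16\epsilon^2\le8\alpha\sigma^2$. The result is at most
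\[
\tfrac13q_{t-1}^2+\tfrac29b_{t-1}^2-\tfrac12q_t^2-\tfrac7{24}b_t^2-\tfrac1{36}p_t^2+8\alpha\sigma^2\le N_t .\qedhere
\]
\end{proof}

\subsection{An energy that includes the lag of the policy}
Set $\mu_0=0$, $e_0=-r/\beta$, and
\[
\mu_{t+1}=(1-\alpha)\mu_t+\alpha\lambda_t,\qquad e_{t+1}=(1-\alpha)e_t+\hat\zeta_t .
\]
By induction, $\mu_t\ge0$, $\hz_t=z^{\mu_t}+e_t$, and $\|e_t\|\le\sigma+(1-\alpha)^t\Rm/\beta$. Define the lag $K_t$ and the energy $\ell_t$ by
\[
K_t=\tfrac12|\hl_t-\mu_t|^2,\qquad\ell_t=f(\mu_t)+\tfrac1{36}(K_t+M_t).
\]
In particular,
\begin{equation}\label{eq:lag}
f(\mu_t)\le\ell_t,\qquad|\hl_t-\mu_t|^2\le72\,\ell_t .
\end{equation}
For a fixed comparator $\nu\ge0$, put
\[
F_t=A(\hz_t)-\ip{\pi^\nu}{e_t}-A(z^{\ls}),\qquad D_t=\tfrac12|\hl_t-\nu|^2,\qquad d_t=\|\pi_t-\pi^\nu\|_* .
\]
Centering $e_t$ at $\pi^\nu$ is what keeps the error terms quadratic for every comparator. The recursion for $e_t$ gives, for all $\nu'\ge0$,
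\begin{equation}\label{eq:QF}
Q_t(\nu')=F_{t+1}-(1-\alpha)F_t-\alpha f(\nu')-\ip{\pi_t-\pi^\nu}{\hat\zeta_t},
\end{equation}
and the last term has absolute value at most $\alpha\sigma d_t$.

In the next two lemmas, fix $t_{\min}\ge0$ and a positive $\bs\ge\sigma$ such that $\|e_t\|\le\bs$ for all $t\ge t_{\min}$. Put $\delta=16\bs^2$.

\begin{lemma}\label{lem:window}
For all $t_{\min}\le s\le T$ and $\nu\ge0$,
\begin{equation}\label{eq:window}
\alpha\sum_{t=s}^{T-1}\bigl(\ell_t-f(\nu)-\delta\bigr)+\tfrac12|\hl_T-\nu|^2+\tfrac12\ell_T\le\tfrac12|\hl_s-\nu|^2+37\ell_s+2f(\nu)+\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $t\ge t_{\min}$. By \eqref{eq:g2},
\begin{equation}\label{eq:Ff}
F_t-f(\mu_t)=\ip{\pi^{\mu_t}-\pi^\nu}{e_t}+\KL(\pi^{\mu_t}\|\hp_t).
\end{equation}
Passing through $\hp_t$ and $\pi_t$ gives $\|\pi^{\mu_t}-\pi^\nu\|_*\le\bs+p_t+d_t$. Hence \eqref{eq:QF} implies
\[
Q_t(\nu')\ge F_{t+1}-F_t+\alpha\bigl(f(\mu_t)-f(\nu')\bigr)-\alpha\Xi_t,\qquad\Xi_t:=\bs(\bs+p_t+2d_t).
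\]
Since $\hl_{t+1}-\mu_{t+1}=(1-\alpha)(\hl_{t+1}-\mu_t)+\alpha(\hl_{t+1}-\lambda_t)$, convexity of $|\cdot|^2$ gives
\[
(1+\alpha)K_{t+1}\le\tfrac12|\hl_{t+1}-\mu_t|^2+\alpha b_t^2 .
\]
Now apply Lemma~\ref{lem:step} twice, with the multipliers $\nu$ and $\mu_t$:
\begin{align*}
F_{t+1}-F_t+\alpha\bigl(f(\mu_t)-f(\nu)\bigr)+\tfrac\alpha2d_t^2+D_{t+1}-D_t&\le\alpha\Xi_t+N_t,\\
F_{t+1}-F_t+(1+\alpha)(K_{t+1}-K_t)+\alpha K_t-\alpha b_t^2&\le\alpha\Xi_t+N_t .
\end{align*}
Add $\frac1{36}$ times the second inequality to the first, and set $U_t=\frac{37}{36}(F_t+M_t)+\frac{1+\alpha}{36}K_t$. In $N_t$, write $\frac89M_t=M_t-\frac19M_t$. The term $\frac19M_t$ supplies the part $\frac\alpha{36}M_t$ of $\alpha\ell_t$, and the term $\frac1{36}b_t^2$ absorbs $\frac\alpha{36}b_t^2$. We obtain
\begin{align}
U_{t+1}-U_t+D_{t+1}-D_t+\alpha(\ell_t-f(\nu))
&\le\tfrac{37}{36}\bigl(9\alpha\bs^2+\alpha\bs p_t-\tfrac1{36}p_t^2\bigr)+\alpha\bigl(\tfrac{37}{18}\bs d_t-\tfrac12d_t^2\bigr)\notag\\
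&\le\alpha\bs^2\Bigl(\tfrac{37}{36}\bigl(9+\tfrac92\bigr)+\tfrac12\bigl(\tfrac{37}{18}\bigr)^2\Bigr)\le\alpha\delta .\label{eq:U}
\end{align}
It remains to bound $U_t$. By \eqref{eq:f2}, we also have $\|\pi^{\mu_t}-\pi^\nu\|_*\le\sqrt{2f(\mu_t)}+\sqrt{2f(\nu)}$. Using this and $\bs\sqrt{2f}\le f/2+\bs^2$ in \eqref{eq:Ff} gives
\begin{equation}\label{eq:Fbound}
|F_t-f(\mu_t)|\le\tfrac12f(\mu_t)+\tfrac12f(\nu)+\tfrac52\bs^2 .
\end{equation}
Therefore $\frac12\ell_t-f(\nu)-3\bs^2\le U_t\le37\ell_t+f(\nu)+3\bs^2$. Summing \eqref{eq:U} over $s\le t<T$ proves the lemma.
\end{proof}

\subsection{How far the energy can rise}

\begin{lemma}\label{lem:levels}
For all $t_{\min}\le s\le T$,
\[
\ell_T\le300\,\ell_s+1500\,\delta\Bigl(1+\min\bigl\{5m,\ \log_5(1+\alpha(T-s))\bigr\}\Bigr).
\]
\end{lemma}
\begin{proof}
Put $h=\ell_T/300$ and $L_j=\ell_s+5j\delta$. It suffices to show that every integer $n\ge1$ with $L_n\le h$ satisfies $5^n\le\alpha(T-s)$ and $n\le5m$. Fix such an $n$, and note that $0<\delta\le h$.

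For $0\le j\le n$, let $t_j$ be the last time in $[s,T]$ at which $\ell_t\le L_j$. Then $t_0\le\dots\le t_n<T$. Put $t_{n+1}=T$ and
\[
\tau_j=\alpha(T-t_j),\qquad v_j=\mu_{t_j}-\hl_T,\qquad w_j=\hl_{t_j}-\hl_T .
\]
For $j\le n$, \eqref{eq:lag} gives $f(\mu_{t_j})\le L_j\le h$ and $|w_j-v_j|^2\le72h$.

We have $\ell_t>L_j$ for $t_j<t<t_{j+1}$, and $\ell_t>L_j+5\delta$ for $t_{j+1}<t<T$. At each of the times $t_j$ and $t_{j+1}$, the corresponding bound fails by at most $h$. Since $2\alpha\le1$,
\[
\alpha\sum_{t=t_j}^{T-1}\ell_t\ge\tau_jL_j+5\delta\tau_{j+1}-h .
\]
For $i\le j\le n$, apply \eqref{eq:window} on $[t_j,T]$ with $\nu=\mu_{t_i}$. Here $\frac12\ell_T=150h$, and the last three terms on the right total at most $40h$. Thus
\begin{equation}\label{eq:ij}
\bigl(5(j-i)-1\bigr)\delta\tau_j+5\delta\tau_{j+1}+\tfrac12|v_i|^2+109h\le\tfrac12|w_j-v_i|^2 .
\end{equation}

\emph{The remaining times shrink geometrically.} Taking $i=j$ in \eqref{eq:ij} gives
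\begin{equation}\label{eq:jj}
\delta\tau_j\ge5\delta\tau_{j+1}+\tfrac12|v_j|^2+72h .
\end{equation}
Hence $\delta\tau_j\ge72h\cdot5^{n-j}$, and in particular $\alpha(T-s)\ge\tau_0\ge5^n$.

\emph{The directions are nearly obtuse.} By \eqref{eq:jj}, $|w_j|^2\le2|v_j|^2+144h\le4\delta\tau_j$. For $i<j$, expanding the right side of \eqref{eq:ij} therefore gives
\begin{equation}\label{eq:neg}
(w_j,v_i)\le\tfrac12|w_j|^2-4\delta\tau_j\le-2\delta\tau_j .
\end{equation}
With $j=i+1$, Cauchy--Schwarz yields $|v_i|^2\ge\delta\tau_{i+1}\ge72h\cdot5^{n-i-1}$. We may assume $n>m$. Since $5^m\ge4m^2$, every $j\le n-m-1$ has $v_j\ne0$ and $|v_j-w_j|\le|v_j|/(2m)$. By \eqref{eq:neg}, for $i<j\le n-m-1$,
\[
(v_j,v_i)\le(v_j-w_j,v_i)\le\frac{|v_i|\,|v_j|}{2m}.
\]
Lemma~\ref{lem:obtuse}, applied to these $n-m$ directions, gives $n-m\le4m$.
\end{proof}

\subsection{Combining the bounds}
Let $t_{\min}\le s<T$ and $\tau=\alpha(T-s)\ge\frac12$. By \eqref{eq:window} with $\nu=\ls$, some $t\in[s,T)$ has
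$\ell_t\le\delta+(\frac12|\hl_s-\ls|^2+37\ell_s+\delta)/\tau$.
Applying Lemma~\ref{lem:levels} from that time gives
\begin{equation}\label{eq:key}
\ell_T\le C\Bigl(\frac{|\hl_s-\ls|^2+\ell_s}{\tau}+\bs^2\min\{m,\log(2+\tau)\}\Bigr).
\end{equation}
By \eqref{eq:f2}, $\KL(\ps\|\hp_T)\le2\ell_T+\bs^2$. For the last-iterate claims, it is thus enough to bound $\ell_T$. From now on, $\nu=\ls$.

\paragraph{Proof of \eqref{eq:avg}}
By \eqref{eq:f1}, $F_t\ge\KL(\ps\|\hp_t)$, with equality at $t=0$. Let $\Psi_t=F_t+D_t+M_t\ge0$, so that $\Psi_0\le\Phi$. Lemma~\ref{lem:step} and \eqref{eq:QF} give
\begin{equation}\label{eq:Psi}
\Psi_{t+1}+\alpha F_t\le\Psi_t+\alpha\bigl(\sigma d_t-\tfrac12d_t^2\bigr)+8\alpha\sigma^2\le\Psi_t+9\alpha\sigma^2 .
\end{equation}
Summing over $t<T$ proves \eqref{eq:avg}.

\paragraph{Proof of \eqref{eq:last}}
Take $s=t_{\min}=\lfloor T/2\rfloor$ and $\bs=\sigma_T$. By \eqref{eq:Psi}, $\Psi_t\le B:=\Phi+9\alpha T\sigma^2$ for $t\le T$. Hence $|\hl_s-\ls|^2\le2B$, and $|\lambda_t-\ls|^2\le4D_{t+1}+2b_t^2\le8B$ for $t<T$. The point $\mu_s$ is a convex combination of $0$ and these $\lambda_t$, so $|\mu_s-\ls|^2\le8B$ and $K_s\le CB$. By \eqref{eq:Fbound}, $f(\mu_s)\le2B+5\bs^2$. Thus $|\hl_s-\ls|^2+\ell_s\le C(B+\bs^2)$. Substituting this into \eqref{eq:key}, with $\alpha T/2\le\tau\le\alpha T$, proves \eqref{eq:last}.

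\paragraph{Proof of \eqref{eq:floor}}
Take $\bs=2\sigma$ and $t_{\min}$ large, and let $Y=\limsup_T\ell_T/\sigma^2$. Fixing $s$ and letting $T\to\infty$ in \eqref{eq:key} gives $Y\le Cm$. In particular, $Y$ is finite.

For the logarithmic bound, assume $Y\ge1$ and put $P=\kappa\Lambda^2/\sigma^2$. By \eqref{eq:lag} and \eqref{eq:f3},
\[
|\hl_s-\ls|^2\le144\ell_s+2\kappa\Lambda^2(2+\ell_s)^2 .
\]
Now fix $T-s$ and let $s\to\infty$ in \eqref{eq:key}. Since $\sigma\le1\le Y$, there is a universal $C_1\ge1$ with
\[
Y\le C_1\Bigl(\frac{Y(1+PY)}{\tau}+\log(2+\tau)\Bigr).
\]
Choose $T-s$ so that $0\le\tau-2C_1(1+PY)\le1$. The first term then contributes at most $Y/2$, so $Y\le C\log(2+P)+C\log Y$. Absorbing $C\log Y$ into $Y/2$ plus a constant gives $Y\le C\log(2+P)\le2C\log(2+\sqrt P)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\varsigma=\sigma/3$ and $k=\min\{\lfloor m/2\rfloor,\lfloor\log_{30}X\rfloor\}$. Since $\min\{m,\log(2+X)\}\le C\max\{1,k-1\}$, it suffices to obtain a divergence of at least $\max\{1,k-1\}\sigma^2/33$ infinitely often.

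Responses will be sign vectors, and $\piref$ will be uniform. For linear logits $z=\sum_j\theta_jy_j$, the tokens are independent under $\pi[z]$, and
\begin{equation}\label{eq:cube}
\|z\|=\|\theta\|_1,\qquad\ip{\pi[z]}{y_j}=\tanh\theta_j,\qquad\KL(\piref\|\pi[z])=\sum_j\log\cosh\theta_j .
\end{equation}
From $\log\cosh u\ge u^2/2-u^4/12$ we get
\begin{equation}\label{eq:cosh}
\log\cosh(v/4)\ge v^2/33\qquad(0\le v\le1).
\end{equation}

\subsection{The case $k\le1$}
Take one token $y_1$, $r=0$ and $R_j\equiv\Rm$. The assumptions hold with $\bar\pi=\ps=\piref$, and every $z^\lambda$ is constant. Choose the errors so that $z_t=\hz_{t+1}=\theta_ty_1$, where $\theta_{-1}=0$ and $\theta_t=\min\{\varsigma,\theta_{t-1}+\alpha\varsigma\}$. By \eqref{eq:class}, the oracle moves the logits by at most $\alpha\varsigma$, so the errors are at most $2\alpha\varsigma\le\epsilon$. For all large $t$, the divergence is $\log\cosh\varsigma\ge\sigma^2/33$, whatever the multipliers are. From now on, $k\ge2$.

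\subsection{The instance}
Let $\mathcal Y=\{\pm1\}^{k+1}$, with tokens $y_0,\dots,y_k$. For $1\le j\le k$, define
\begin{equation}\label{eq:instance}
r=-\Rm y_0,\qquad R_{j,\pm}=a_0y_0\pm a_jy_j,\qquad a_0=\frac{4\Rm}\Lambda,\qquad a_j=10^{-j}\,\frac{\beta\sigma X}{\Lambda}.
\end{equation}
The other $m-2k$ constrained rewards equal the constant $\Rm$. Since $a_0\le\Rm/2$ and $a_j\le\Rm/10$, Assumption~\ref{as:bdd} holds.

Let $\ls$ equal $\Lambda/(8k)$ on the $2k$ paired constraints and $0$ on the rest. Then $z^{\ls}=0$, and $\piref$ satisfies the paired constraints with equality. So $(\piref,\ls)$ is a saddle point, with $J(\ps)=0$. The policy $\bar\pi$ that is uniform on $\{y_0=1\}$ has margin $\xi=a_0$ and value $-\Rm-\beta\log2$. Assumption~\ref{as:slater} holds because $\Rm+\beta\log2+\beta\le4\Rm=\Lambda\xi$.

The constant constraints keep their entries of $\hl_t$ at zero and add only constants to $z^{\lambda_t}$, so we ignore them. For $\psi\in\mathbb R^k$, let $\lambda(\psi)$ have entries
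\[
\lambda(\psi)_{j,\pm}=\frac{\Lambda}{8k}\pm\frac{\beta\psi_j}{2a_j},\qquad\text{so that}\qquad z^{\lambda(\psi)}=\sum_{j=1}^k\psi_jy_j .
\]
If $\|\psi\|_\infty\le2\varsigma$, these entries are positive. Indeed, $X\ge30^k\ge3k\,10^k$ gives $\beta\varsigma/a_k=10^k\Lambda/(3X)\le\Lambda/(9k)$.

Finally, put $h_{t,j}=2\gamma_ta_j^2/\beta$ and $h_j=2\gamma a_j^2/\beta$. Since $a_j^2\le100^{-j}\beta^2\kappa/(2\Gamma)$,
\begin{equation}\label{eq:h}
h_{t,j}\le h_j\le\frac{\alpha}{\Gamma}100^{-j},\qquad H:=\sum_jh_j\le\frac{\alpha}{99\,\Gamma},\qquad h_{t,j+1}=\frac{h_{t,j}}{100}.
\end{equation}

\subsection{The errors}
Divide time into cycles, each consisting of phases $k,k-1,\dots,1$ in this order. Phase $j$ ends as soon as the sum of $h_{t,j}$ over its iterations reaches $2$. This happens because $\sum_t\gamma_t=\infty$, and the sum is then at most $3$. During phase $j$, let $\chi_t\in\mathbb R^k$ be the $j$th unit vector. Set
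\[
\omega_{-1}=\omega_0=0,\qquad\omega_{t+1}=(1-\tfrac\alpha2)\omega_t+\tfrac\alpha2\chi_t .
\]
Then $\omega_t\ge0$, $\|\omega_t\|_1\le1$ and $\|\omega_t-\omega_{t-1}\|_1\le\alpha$. We choose the errors so that
\[
z_t=\hz_{t+1}=Z_t:=z^{\hl_t}-\varsigma\sum_j\omega_{t,j}y_j .
\]
This is consistent with both options in line 4 of Algorithm~\ref{alg:frame}. With $\hl_{-1}:=\ls$, it also holds for $t=-1$.

\emph{The resulting dynamics.} We claim that $\hl_t=\lambda(\psi_t)$ with $\psi_t\in[0,\varsigma]^k$. This holds with $\psi_{-1}=\psi_0=0$. If it holds at time $t$, then $Z_t$ has coefficients $\theta_t=\psi_t-\varsigma\omega_t\in[-\varsigma,\varsigma]^k$, and $V_{j,\pm}(\pi_t)=\pm a_j\tanh\theta_{t,j}$. Before projection, the dual update gives $\lambda(\psi_{t+1})$, where
\begin{equation}\label{eq:psi}
\psi_{t+1,j}=\psi_{t,j}-h_{t,j}\tanh\theta_{t,j}=(1-h_{t,j}\phi_{t,j})\psi_{t,j}+h_{t,j}\phi_{t,j}\,\varsigma\omega_{t,j}.
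\end{equation}
Here $\phi_{t,j}=\tanh(\theta_{t,j})/\theta_{t,j}$, read as $1$ at zero, lies in $[0.9,1]$ because $\varsigma\le1/3$. So $\psi_{t+1,j}$ is a convex combination of points of $[0,\varsigma]$. The projection is inactive, and the claim follows.

In the same way, the prediction step changes coordinate $j$ of $\psi_t$ by at most $\Gamma h_j\varsigma\le\varsigma$. Its projection is also inactive. By \eqref{eq:cube},
\[
\|z^{\lambda_t}-z^{\hl_t}\|\le\Gamma H\varsigma,\qquad\|z^{\hl_t}-z^{\hl_{t-1}}\|\le H\varsigma .
\]

\emph{The errors are admissible.} Each error at time $t$ equals $Z_t-\mathcal P_t(Z_{t-1},\lambda)$ for some $\lambda\in\{\lambda_{t-1},\lambda_t\}$. By \eqref{eq:class} and \eqref{eq:h}, its seminorm is at most
\[
\|Z_t-Z_{t-1}\|+\alpha\|z^\lambda-Z_{t-1}\|\le(H+\alpha)\varsigma+\alpha\bigl(1+(1+\Gamma)H\bigr)\varsigma\le(2\alpha+5\Gamma H)\varsigma\le3\alpha\varsigma=\epsilon .
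\]

\subsection{The end of a cycle}
Fix a cycle and a token $j\ge2$. By \eqref{eq:psi},
\[
\varsigma-\psi_{t+1,j}\le(1-0.9h_{t,j})(\varsigma-\psi_{t,j})+h_{t,j}\varsigma(1-\omega_{t,j}).
\]
During phase $j$, the quantity $1-\omega_{t,j}$ shrinks by the factor $1-\alpha/2$ at each step, so its sum is at most $2/\alpha$. Also $h_{t,j}\le\alpha/100$. At the end of the phase, therefore,
\[
\varsigma-\psi_{t,j}\le(e^{-1.8}+0.02)\varsigma\le0.19\,\varsigma .
\]
Over the remaining phases of the cycle, \eqref{eq:h} bounds the sum of $h_{t,j}$ by $3\sum_{i\ge1}100^{-i}=1/33$. So $\psi_{t,j}$ loses at most a further $\varsigma/33$. Phase $1$ lasts at least $200/\alpha$ steps, after which $\omega_{t,j}\le e^{-100}$. At the first time $t$ after the cycle, we thus have
\[
\theta_{t,j}\ge\bigl(0.81-\tfrac1{33}-e^{-100}\bigr)\varsigma\ge\tfrac34\varsigma=\frac\sigma4\qquad\text{for all }2\le j\le k .
\]
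By \eqref{eq:cube} and \eqref{eq:cosh}, $\KL(\ps\|\hp_{t+1})\ge(k-1)\sigma^2/33$. This happens after every cycle. \qed

\section{Proof of Proposition~\ref{prop:exact}}
Use the rewards \eqref{eq:instance} with $k=1$ and $\Lambda=8$, but with $a_1^2=\beta/(4\gamma T)$. Put $v=a_1/\beta$, so that $v^2=\kappa/(4\alpha T)$. Let $T$ be large enough that $a_1\le\Rm/2$, $v\le1$ and $\alpha T\ge1$. In the notation of Appendix~\ref{app:lower}, $\lambda(\psi)=(1+\psi/(2v),\,1-\psi/(2v))$ and $\hl_0=\lambda(v)$.

We check by induction that, during iterations $t<T$, all logits have the form $\theta y_1$ with $\theta\in[0,v]$, and all multipliers have the form $\lambda(\psi)$ with $\psi\in[v/2,v]$. Each primal step takes a convex combination of such a $\theta$ and such a $\psi$. Each dual step lowers $\psi$ by $(2\gamma a_1^2/\beta)\tanh\theta\in[0,v/(2T)]$. Both $\lambda_t$ and $\hl_{t+1}$ are $t+1\le T$ such steps away from $\hl_0$, so the projections are inactive and the induction closes.

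The coefficient of $\hz_T$ is therefore at least $(1-(1-\alpha)^T)v/2\ge v/4$. By \eqref{eq:cosh}, $\KL(\ps\|\hp_T)\ge v^2/33=\kappa/(132\,\alpha T)$. \qed

\section{Proof of Theorem~\ref{thm:guard}}
In this section, $n$ is the epoch that contains $t$, and $O(\cdot)$ and $o(\cdot)$ may depend on the instance and on $\alpha$. All of $u_t$, $\lambda_t$ and $\bar\lambda_n$ lie in $\mathcal B$, and so does $\ls$ by \eqref{eq:f3}.

\paragraph{The policy tracks the multiplier}
The vectors $g_t$ are bounded. Hence $\|\lambda_{t+1}-\lambda_t\|_2=O(1/n)$ within an epoch, and $\lambda_{t+1}=\lambda_t$ between epochs. The difference $E_t=\hz_{t+1}-z^{\lambda_t}$ satisfies
\[
E_t=(1-\alpha)\bigl(E_{t-1}+z^{\lambda_{t-1}}-z^{\lambda_t}\bigr)+\hat\zeta_t ,
\]
so $\limsup\|E_t\|\le\sigma$. By \eqref{eq:g1} and \eqref{eq:g3}, for all $\nu\ge0$,
\begin{equation}\label{eq:sub}
g_t^\top(\lambda_t-\nu)=f(\lambda_t)-f(\nu)-\KL(\hp_{t+1}\|\pi^{\lambda_t})+\KL(\hp_{t+1}\|\pi^\nu)\ge f(\lambda_t)-f(\nu)-\tfrac12\|E_t\|^2 .
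\end{equation}

\paragraph{The anchors are good}
We use the following bound of \citet{zinkevich}. Projected online gradient descent with step $\eta$, on a closed convex set of diameter $D$, has regret at most $D^2/(2\eta)+\eta L^2N/2$ against any $N$ linear losses of norm at most $L$. Write
\[
g_t^\top(\lambda_t-\ls)=(\vartheta_t-1)\,g_t^\top(u_t-\bar\lambda_n)+g_t^\top(u_t-\ls).
\]
Summed over epoch $n$, the first term is the regret of $\vartheta_t$ against $1$, and the second is the regret of $u_t$ against $\ls$. Both are $O(n^2)$, while the epoch has length $n^3$. By \eqref{eq:sub} and Jensen's inequality, $f(\bar\lambda_{n+1})\le\sigma^2/2+o(1)$.

\paragraph{The guard prevents excursions}
Fix $\iota\in(0,1)$, and let $t$ be large enough that $f(\bar\lambda_n)+\frac12\|E_t\|^2\le\sigma^2+\iota$. Suppose that $f(\lambda_t)\ge\sigma^2+2\iota$ and that $t$ is not the last iteration of its epoch. Then \eqref{eq:sub} with $\nu=\bar\lambda_n$ gives $\vartheta_t\,g_t^\top(u_t-\bar\lambda_n)\ge\iota$. Hence $\vartheta_t>0$ and
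\[
\vartheta_{t+1}\le\max\{0,\vartheta_t-\iota/n\}\le(1-\iota/n)\vartheta_t .
\]
By convexity of $f$ on the segment from $\bar\lambda_n$ to $\lambda_t$,
\[
f\bigl(\bar\lambda_n+\vartheta_{t+1}(u_t-\bar\lambda_n)\bigr)\le f(\lambda_t)-\frac\iota n\bigl(f(\lambda_t)-f(\bar\lambda_n)\bigr)\le f(\lambda_t)-\frac{\iota^2}n .
\]
Replacing $u_t$ by $u_{t+1}$ changes the left side by $O(n^{-2})$. So $f(\lambda_{t+1})\le f(\lambda_t)-\iota^2/(2n)$ for large $n$.

Since $f$ is bounded on $\mathcal B$, every late epoch contains a time with $f(\lambda_t)<\sigma^2+2\iota$. From below this level, one step raises $f$ by at most $O(1/n)$, and above it $f$ does not increase. As $\iota$ was arbitrary, $\limsup f(\lambda_t)\le\sigma^2$. Finally, \eqref{eq:f2} with $e=E_t$ gives
\[
\limsup_{T\to\infty}\KL(\ps\|\hp_T)\le(1+1/\sqrt2)^2\sigma^2\le3\sigma^2 .
\]
This proves the theorem. \qed

\end{document}
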